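# Comparison- and Newton-Based Sliding Mode Extremum Seeking of Arbitrary Order, and an Exponential Limit on Its Disturbance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extremum seeking for a chain of $r$ integrators in $\mathbb R^n$, with input bounded by $K$ and matched disturbance bounded by $D$. Only the noise-free value of an unknown cost is measured. The goal is a sliding mode of order $r$ at the optimizer: any prescribed accuracy must be reached and kept, with a reaching time that stays bounded as the accuracy is refined. Given a bound on the initial state, one comparison-based controller achieves this for every convex cost with a unique minimizer, provided $D/K\le(Cnr^3)^{-nr}$. Neither this margin nor the reaching time depends on the cost. The controller's decision instants accumulate unless the eccentricity of the level sets has a known bound. For quadratic costs with condition number $\kappa$, a sampled Newton-based controller achieves the goal globally if $D/K\le\kappa^{-1}(2n)^{-Cr}$. Conversely, if $n,r\ge2$ and $D/K\ge e^{-cr}$, no controller can guarantee even boundedness, although the cost is known to be $\|x\|^2$. Here $c$ and $C$ are absolute constants. Thus, for fixed $n\ge2$ and $\kappa$, the best margin for quadratic costs is $e^{-\Theta(r)}$, whereas state feedback tolerates every $D<K$.

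## 1 Introduction

Extremum seeking control (ESC) steers a plant to the optimizer of a cost that can be measured but is otherwise unknown. The classical gradient and Newton schemes [1, 2] obtain derivatives from sinusoidal perturbations. They converge exponentially to a neighborhood of the optimizer.

Sliding modes offer two stronger properties: finite-time convergence, and rejection of matched disturbances with a bounded input. They were applied to ESC in [3], among others. Luo, Rodrigues, Oliveira and Krstic [4] normalize the gradient and Newton estimates to unit length and derive finite-time convergence of an average model. They present this first-order design as a first step toward bringing the whole family of sliding mode controllers into ESC, including those of higher order. They also seek a reaching time that is independent of the Hessian.

Several works address parts of this program. Fixed-time convergence to a neighborhood is proved in [5]. Second-order sliding modes inspire the design in [6], and higher-order plants are treated by averaging in [7, 8]. A moving optimizer is tracked asymptotically in [9], with inputs that grow without bound. Kim [10] rejects matched disturbances in a single measured parameter and proves local practical convergence. Aminde et al. [11] allow any relative degree for stable plants, with a gain that increases as the target neighborhood shrinks. We know of no earlier result that enforces a multivariable sliding mode of arbitrary order at the optimizer from the cost alone, with a fixed input bound and a persistent disturbance.

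Averaging needs care in this problem. An unfiltered estimate $\hat G=M(t)y$ satisfies $\hat G/\|\hat G\|=\operatorname{sgn}(y)M/\|M\|$, which contains no gradient information while $y>0$. We therefore work with actual trajectories and use polynomial perturbations. For an integrator chain with noise-free cost measurements, we prove three results.

- **Theorem 1** gives a sliding mode of any order, with a disturbance margin and a reaching time that are independent of the cost. It covers all convex costs with a unique minimizer, and their continuous increasing transformations. It requires a bound on the initial state.
- **Theorem 2** gives a global Newton-based design for nonsingular quadratic costs. For fixed dimension and condition number, its margin is exponential in the order.
- **Theorem 3** shows that an exponentially small margin is unavoidable when $n,r\ge2$. In particular, the usual sliding mode condition $K>D$ is already insufficient for a planar double integrator.

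The notion of real sliding of order $r$ is Levant's [12]. Our outer loop adapts the zooming idea of Brockett and Liberzon [13]. Minimizing a convex function from its values, without dependence on conditioning, is classical for a static oracle [14, 15]. Here the queries must lie on a trajectory with bounded $r$-th derivative, and their positions are unknown. Theorem 3 is a two-point indistinguishability argument. It is motivated by the exponential cost of extending a Sobolev function from a half-line [16]. A different exponential obstruction, concerning regret in learning linear systems, appears in [17].

**Notation.** The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. We write $f^{[j]}=f^{(j)}/j!$. For a vector polynomial $P$, $|P|_c$ is the largest absolute value of a coefficient. Bounds on $r$-th derivatives hold almost everywhere. Constants $C$ are absolute, constants $C_{n,r}$ depend only on $n$ and $r$, and both may change from line to line.

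## 2 Comparison-based Sliding Mode Extremum Seeking Control

Let $\theta^{(r)}=u+d_0$ be the plant, and let $\theta^*(t)\in\mathbb R^n$ be the unknown, possibly moving, optimizer. With $x=\theta-\theta^*$ and $d=d_0-\theta^{*(r)}$, the model is

$$x^{(r)}=u+d,\qquad y=Q(x),\qquad \|u\|\le K,\quad \|d\|\le D. \tag{1}$$

The disturbance is measurable, and the controller sees only $y$. The size of the initial state is

$$R_0=\max_{0\le j<r}\big(\|x^{(j)}(0)\|/K\big)^{1/(r-j)}.$$

A function $F$ is *semistrictly quasiconvex* if

$$F(q)<F(p)\quad\Longrightarrow\quad F(\lambda p+(1-\lambda)q)<F(p)\quad\text{for }0\le\lambda<1. \tag{2}$$

**Assumption 1.** The map $Q$ is continuous, satisfies (2), and has the origin as its unique minimizer.

Convex functions satisfy (2). The property is preserved by affine changes of variables and by strictly increasing transformations of the value.

We say that $Q$ has *eccentricity at most* $\chi\ge1$ if $Q(q)<Q(p)$ whenever $p\ne0$ and $\chi|q|\le|p|$. A $\mu$-strongly convex map with $L$-Lipschitz gradient has eccentricity at most $2\sqrt{nL/\mu}$. Such a bound is optional below.

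### 2.1 Time Scaling

We begin with two facts about polynomials.

**Lemma 1.** *Let $s_0,\dots,s_{m-1}\in[0,1]$ satisfy $|s_i-s_j|\ge|i-j|/(4m)$. If a scalar polynomial of degree less than $m$ has modulus at most one at these nodes, then the moduli of its coefficients sum to at most $44^m/16$.*

*Proof.* For the $i$-th Lagrange basis polynomial, this sum is at most $(8m)^{m-1}/(i!(m-1-i)!)$. Adding over $i$ gives $16^{m-1}m^m/m!\le(16e)^m/16$. $\square$

Next, define the step

$$\psi(s)=\sum_{i=r}^{2r-1}\binom{2r-1}{i}s^i(1-s)^{2r-1-i}.$$

It has a zero of order $r$ at $0$, and $1-\psi$ has one at $1$. Both functions are bounded by $9^r$ within complex distance one of $[0,1]$. Rescale either of them to an interval of length $\tau$, and call the result $\phi$. If a polynomial $p$ is bounded by $M$ within complex distance $\tau$ of that interval, Cauchy's estimate gives

$$|(\phi p)^{[r]}|\le M(9/\tau)^r\quad\text{on the interval}. \tag{3}$$

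A *maneuver of size $B$* is a causal rule that turns a continuous measurement on $[0,1]$ into a function $\xi\in W^{r,\infty}$. For every measurement, $|\xi^{[r]}|\le B$, and $\xi,\dots,\xi^{(r-1)}$ vanish at both endpoints. A *probe* is a maneuver that also returns a polynomial $\hat P$ of degree less than $r$, with $|\hat P|_c\le2$.

Both controllers operate in consecutive *epochs*. Fix $A>0$ and suppose that $|d|\le\varepsilon A\,r!$. An epoch with starting time $t_0$ and scale $\lambda$ lasts $2\lambda$. In it, write

$$X(s):=\frac{x(t_0+\lambda s)}{A\lambda^r}=\xi(s)+b(s),\qquad 0\le s\le2, \tag{4}$$

where $\xi$ starts from rest and $u=A\xi^{(r)}$. Thus $|b^{[r]}|\le\varepsilon$. The Taylor polynomial $P$ of $b$ at $0$, of degree less than $r$, satisfies

$$|(b-P)^{[j]}(s)|\le\tbinom rj\,\varepsilon s^{r-j},\qquad 0\le j\le r. \tag{5}$$

On $[0,1]$ the controller runs a probe. On $[1,2]$ it applies the correction

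$$\xi(s)=-\psi(s-1)\hat P(s),$$

for which (3) gives $|\xi^{[r]}|\le27^r$. We call the epoch *locked* if $|P|_c\le1$, and *accurate* if $|P-\hat P|_c\le6^{-r}$.

**Lemma 2.** *Let $\varepsilon\le6^{-r}/2$. If an epoch of scale $\lambda$ is accurate and the next has scale $\lambda'\ge\lambda/2$, then the next is locked.*

*Proof.* For $j<r$ we have $X^{[j]}(2)=(b-\hat P)^{[j]}(2)$. By (5) and $\binom ij2^{i-j}\le3^i$,

$$|X^{[j]}(2)|\le6^{-r}\sum_{i<r}3^i+3^r\varepsilon\le2^{-r}.$$

The next Taylor polynomial has coefficients $(\lambda/\lambda')^{r-j}X^{[j]}(2)$. $\square$

Suppose the probe has size at most $B$, where $B\ge27^r$. For the plant (1) we take

$$A=\frac{K}{\sqrt n\,r!\,B},\qquad \varepsilon=\sqrt n\,B\,\frac DK. \tag{6}$$

Then $\|u\|\le K$. If $D\le K$, Taylor's formula shows that throughout a locked epoch

$$\|x^{(j)}(t)\|\le C_{n,r}K\lambda^{r-j},\qquad 0\le j<r. \tag{7}$$

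### 2.2 Comparison-Based Control Law

In a thin valley, a small transverse displacement can hide all variation of the cost along the valley. No fixed pattern of samples overcomes this for every cost. We therefore let a faster loop, of lower dimension, reach the valley floor before values are compared.

Fix $\sigma=1/32$ and $\varepsilon_0=2^{-21r}$. For a tolerance $\vartheta\in[0,1]$, we define three maneuvers in $\mathbb R^k$ recursively. The base case, $\mathrm{Search}_0$, makes no motion. A maneuver called on a subinterval is rescaled in time to fit it. The *record time* of a maneuver is the first time at which $y$ attains its minimum over that maneuver.

**Sweep$_k(\vartheta)$.** Divide $[0,2^{-10}]$ into equal slots, one for each pair

$$(i,\gamma),\qquad 1\le i\le k,\quad \gamma\in2^{-9}\mathbb Z\cap[-2,2].$$

Each slot has three parts of length $\tau=2^{-10}/(6147k)$.

1. Move $\xi_i$ from $0$ to $\gamma$ using $\psi$.
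2. Hold $\xi_i=\gamma$, and apply twice the output of $\mathrm{Search}_{k-1}(\vartheta/4)$ in the other coordinates.
3. Return $\xi_i$ to $0$ using $1-\psi$.

On the rest of $[0,1]$, set $\xi=0$.

**Probe$_k(\vartheta)$.** Put $G=8r^2$, $N=20rG$ and $a_\nu=16r\,2^{-\nu/G}$. Divide $[0,1]$ into $N$ equal cells, numbered $\nu=0,\dots,N-1$. In the middle third of cell $\nu$, apply

$$\xi=-\hat P_\nu+a_\nu\,\mathrm{Sweep}_k(\vartheta/a_0),$$

and let $s_\nu$ be the record time of this sweep. In the first and last thirds, switch $-\hat P_\nu$ on and off using $\psi$ and $1-\psi$. Here $\hat P_\nu$ is a polynomial of degree less than $r$ such that

$$|\hat P_\nu|_c\le1,\qquad |\xi(s_\mu)+\hat P_\nu(s_\mu)|\le2\sigma a_\mu\quad(0\le\mu<\nu). \tag{8}$$

We take the solution with least Euclidean coefficient norm, or zero if there is none. The probe returns $\hat P_N$.

**Search$_k(\vartheta)$.** Run the epochs of Section 2.1 with $\mathrm{Probe}_k(\vartheta)$, with $A=1/\varepsilon_0$, and with scales $\lambda_\ell=2^{-21-\ell}$, $\ell\ge0$. The spatial scales are $A\lambda_\ell^r=2^{-r\ell}$. Stop at the start of the first epoch with $2^{-r\ell}\le\vartheta$. If $\vartheta=0$, run all the epochs. In either case they end before time $1/2$. Continue $\xi$ with $\xi^{(r)}=0$, and on $[1/2,1]$ multiply this polynomial by $1-\psi(2s-1)$.

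Each maneuver is a concatenation of open-loop pieces and previously defined maneuvers. At the end of an infinite concatenation, $\xi,\dots,\xi^{(r-1)}$ have limits, because $\xi^{(r)}$ is bounded. By induction, the closed loop has a unique ordinary solution.

By (3), passing from Search to Sweep, from Sweep to Probe, and from Probe to Search multiplies $\max\{1,\text{size}\}$ by at most $(Ck)^r$, $(Cr^3)^r$ and $C^r$, respectively. Hence, for every $\vartheta$,

$$\text{the size of }\mathrm{Probe}_n(\vartheta)\text{ is at most }(Cnr^3)^{nr}. \tag{9}$$

### 2.3 Closed-loop System

An inner loop sees a cost that also depends on coordinates it does not control. We therefore consider measurements of the form

$$y(s)=F(X(s),z(s)),\qquad X=\xi+b, \tag{10}$$

where $F:\mathbb R^k\times\mathbb R^m\to\mathbb R$ is continuous and satisfies (2), $m\ge0$ is arbitrary, $b,z\in W^{r,\infty}$, and

$$|z|\le\tfrac14,\qquad |z^{[j]}|\le1\quad(1\le j\le r). \tag{11}$$

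Let $S_\vartheta=\{(p,\zeta):|p|\le\vartheta,\ |\zeta|\le1\}$. The maneuver *misses* if $y(s)>\max_{S_\vartheta}F$ for all $s\in[0,1]$.

The maneuvers use only $y$. The next lemma therefore applies to any representation (10) of the realized signals, including one chosen after the run.

**Lemma 3.** *Assume (10) and (11).*

*(a) If $|b^{[j]}|\le1$ for $0\le j\le r$ and $\mathrm{Sweep}_k(\vartheta)$ misses, then $|X|\le\sigma$ at its record time.*

*(b) If $|P|_c\le1$, $|b^{[r]}|\le\varepsilon_0$ and $\mathrm{Probe}_k(\vartheta)$ misses, then $|P-\hat P|_c\le6^{-r}$.*

*(c) If $|b^{[j]}|\le1$ for $0\le j\le r$, then $\mathrm{Search}_k(\vartheta)$ does not miss.*

*Proof.* For $k=0$, (c) holds because $|z(0)|\le1$. Assume (c) in dimension $k-1$, for all $m$, $F$ and $\vartheta$.

**(a)** Let $(p,z_p)$ be the value of $(X,z)$ at the record time. Suppose that $|p|=|p_i|>\sigma$. We treat $p_i>0$, the other sign being symmetric. Put $v=p/p_i$, so that $|v|=v_i=1$, and define

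$$\Sigma=\{(av+q,\zeta):\ 0\le a\le\sigma/4,\ |q|\le\vartheta/2,\ |\zeta|\le1/2\}.$$

With $\lambda=a/p_i\le1/4$, a point of $\Sigma$ can be written as

$$\lambda(p,z_p)+(1-\lambda)\Big(\frac q{1-\lambda},\frac{\zeta-\lambda z_p}{1-\lambda}\Big).$$

The second point belongs to $S_\vartheta$. Since the sweep misses, (2) gives

$$F<F(p,z_p)\quad\text{on }\Sigma. \tag{12}$$

Choose a grid value $\gamma$ with $|\gamma+b_i(0)-\sigma/8|\le\sigma/32$. On $[0,2^{-10}]$, $b_i$ changes by at most $\sigma/32$. Thus $X_i=\gamma+b_i$ lies in $[\sigma/16,3\sigma/16]$ on the middle part $[s_0,s_0+\tau]$ of slot $(i,\gamma)$.

Introduce the invertible affine change of variables

$$X'=\tfrac12(X-X_iv)\ \text{ with entry }i\text{ deleted},\qquad z'=\Big(\frac{16}\sigma\big(X_i-X_i(s_0)\big),\ 4\big(z-z(s_0)\big)\Big).$$

On this part of the slot, $X'=\xi'+b'$, where $\xi'$ is the output of $\mathrm{Search}_{k-1}(\vartheta/4)$ and $b'$ is $(b-X_iv)/2$ with entry $i$ deleted. In the rescaled time,

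$$|b'|\le1,\qquad |b'^{[j]}|\le\tau^j,\qquad |z'^{[j]}|\le512\tau^j\le\tfrac14\quad(1\le j\le r).$$

Also $z'$ starts at zero, so $|z'|\le1/4$.

The box $\{|X'|\le\vartheta/4,\ |z'|\le1\}$ corresponds to a compact subset of $\Sigma$. By (c) in dimension $k-1$ and (12), a value $y<F(p,z_p)$ occurs in this slot. This contradicts the definition of the record time.

**(b)** We show by induction that $P$ satisfies the constraints (8) for every $\nu\le N$. This is clear for $\nu=0$. Suppose it holds for some $\nu<N$, and put $e=P-\hat P_\nu$.

Let $I$ be the union of cells $\nu+1-G,\dots,\nu$, extending the numbering to negative times if necessary. Each of these cells except the last contains a point where $|e|\le8\sigma a_\nu$:

- In a cell $\mu\ge0$, we have $|e(s_\mu)|\le4\sigma a_\mu\le8\sigma a_\nu$.
- Negative cells lie in $[-1,0]$ and occur only if $\nu<G$. There, $|e|\le2r=4\sigma a_0\le8\sigma a_\nu$.

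Every point of $I$ is within $2/N$ of such a point. Let $E=\max_I|e|$. Markov's inequality for polynomials gives $\max_I|e'|\le(2r^2N/G)E=NE/4$. Hence $E\le8\sigma a_\nu+E/2$, and repeated use of the same inequality yields

$$E\le a_\nu/2,\qquad \max_I|e^{(j)}|\le(N/4)^ja_\nu/2.$$

By (5), $|(b-P)^{[j]}|\le2^{-20r}\le a_\nu/2$ on $[0,1]$. So $(b-\hat P_\nu)/a_\nu$, in the time scale of the middle third of cell $\nu$, satisfies the hypothesis of (a). The sweep there misses for the map $F(a_\nu\,\cdot,\cdot)$, because $a_\nu\vartheta/a_0\le\vartheta$. Therefore

$$|\xi(s_\nu)+P(s_\nu)|\le\sigma a_\nu+\varepsilon_0\le2\sigma a_\nu,$$

which completes the induction.

Now take the record times in cells $N/2+iN/(2r)$, for $0\le i<r$. They satisfy the spacing condition of Lemma 1, and at each of them $|P-\hat P_N|\le2r\,2^{-10r}$. Thus

$$|P-\hat P_N|_c\le44^r\,2^{-10r}\,r/8\le6^{-r}.$$

**(c)** Suppose that the search misses. Its first epoch is locked, and every epoch has $\varepsilon=\varepsilon_0$. The probe in epoch $\ell$ misses for the map $F(2^{-r\ell}\,\cdot,\cdot)$. By (b) and Lemma 2, $|X|\le2^{-r\ell}$ at the start of each epoch $\ell$. At the stopping time, or at the limit time if $\vartheta=0$, we obtain $(X,z)\in S_\vartheta$. This is a contradiction. $\square$

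### 2.4 Stability Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n,r\ge1$ and $K,R,h>0$ there is a controller with $\|u\|\le K$, depending only on these numbers, such that if $Q$ satisfies Assumption 1, $R_0\le R$ and*

$$D/K\le(Cnr^3)^{-nr},$$

*then the solution of (1) satisfies*

$$\|x^{(j)}(t)\|\le C_{n,r}Kh^{r-j}\qquad(0\le j<r,\ \ t\ge T), \tag{13}$$

*where $T=C_{n,r}R$. With $h=0$, the same design is defined on $[0,T]$ and gives $x(T)=\dots=x^{(r-1)}(T)=0$.*

*If $Q$ also has eccentricity at most a known $\chi$, the same conclusions hold, with the same constants, for a controller with at most $C_{n,r}(\log2\chi)^{n-1}$ decision instants per epoch.*

*Proof.* Use $\mathrm{Probe}_n(\vartheta)$, with $\vartheta=0$ in general and $\vartheta=\sigma/\chi$ if $\chi$ is known. Choose $A$ by (6). By (9), the bound on $D/K$ gives $\varepsilon\le\varepsilon_0$ when $C$ is large.

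In each epoch, (10) holds with $m=0$ and $F=Q(A\lambda^r\,\cdot)$. For the outermost sweeps, the conclusion of Lemma 3(a) holds whether or not they miss. Indeed, if such a sweep does not miss, its record point $p$ has cost no larger than that of some $q$ with $|q|\le\vartheta$. For $\vartheta=0$, uniqueness of the minimizer gives $p=0$. Otherwise the eccentricity bound, which is invariant under scaling, gives $|p|\le\chi\vartheta=\sigma$.

The proof of Lemma 3(b) uses missing only to invoke (a). Hence every locked epoch is accurate.

Put $\bar\lambda=KR/A$ and use the scales $\lambda_\ell=\max\{2^{-\ell}\bar\lambda,h\}$. The first epoch is locked, since $KR^{r-j}\le A\bar\lambda^{r-j}$ for $j<r$. By Lemma 2, all epochs are locked. Those with scale greater than $h$ end by $T=4\bar\lambda$, so (7) gives (13). For $h=0$, let $\ell\to\infty$ in (7).

If $\vartheta=\sigma/\chi$, each of the nested maneuvers $\mathrm{Search}_{n-1},\dots,\mathrm{Search}_1$ has at most $C_{n,r}\log2\chi$ epochs. This gives the count of decision instants. $\square$

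For a fixed disturbance, the trajectories with $h>0$ and $h=0$ agree until the scale reaches $h$. As $h\to0$, they therefore converge uniformly, with $r-1$ derivatives, to a motion that vanishes identically after $T$. This is the ideal sliding mode of order $r$.

The time $T$ is optimal up to the factor $C_{n,r}$. If $\|x^{(r-1)}(0)\|=KR$, even state feedback needs time at least $R/2$.

## 3 Newton-based Sliding Mode Extremum Seeking Control

We now consider the maps of [4],

$$Q(x)=Q^*+\tfrac12x^\top Hx,\qquad H=H^\top,\qquad \kappa=\|H\|\,\|H^{-1}\|<\infty. \tag{14}$$

Both $Q^*$ and $H$ are unknown, and the eigenvalues of $H$ may have either sign.

### 3.1 Newton-based Control Law

Divide $[0,1]$ into $J=n(n+1)/2$ equal slots, one for each direction $v=e_i$ or $v=e_i+e_j$ with $i<j$. In the local time $\varsigma\in[0,1]$ of a slot, apply

$$\xi=\beta(\varsigma)v,\qquad \beta(\varsigma)=\varsigma^r(\varsigma-1)^r.$$

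By Cauchy's estimate, this maneuver has size at most $(3J)^r$.

In each slot, sample $y$ at $4r+1$ equally spaced instants, including the endpoints. Let $Y^v$ be the interpolating polynomial of degree at most $4r$. Two divisions by $\beta$ give a unique expansion

$$Y^v=Y_0^v+\beta Y_1^v+\beta^2Y_2^v,$$

where $Y_0^v$ and $Y_1^v$ have degree less than $2r$ and $Y_2^v$ is constant. The Hessian estimate is

$$\hat H_{ii}=2Y_2^{e_i},\qquad \hat H_{ij}=\hat H_{ji}=Y_2^{e_i+e_j}-Y_2^{e_i}-Y_2^{e_j}.$$

To obtain the $i$-th component of the gradient estimate $\hat G(s)$, truncate $Y_1^{e_i}$ to degree less than $r$ and express it in the epoch time $s$.

The epoch is *accepted* if $\hat H$ is invertible and $|\hat H^{-1}\hat G|_c\le2$. The first scale is $h$, and the update is

$$(\hat P,\lambda_{\rm next})=\begin{cases}\big(\hat H^{-1}\hat G,\ \max\{\lambda/2,h\}\big)&\text{if accepted},\\ (0,\ 2\lambda)&\text{otherwise}.\end{cases} \tag{15}$$

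We take $B=\max\{3J,27\}^r$ in (6).

### 3.2 Closed-loop System

**Lemma 4.** *Suppose that $\kappa\varepsilon\le(2n)^{-Cr}$, with $C$ sufficiently large. Then every locked epoch is accepted, and every accepted epoch is accurate.*

*Proof.* The scaling (4) multiplies $H$ by a positive number, which we absorb into $H$. If $b$ were equal to $P$, the output in a slot would be

$$y_0=\big(Q^*+\tfrac12P^\top HP\big)+\beta\,v^\top HP+\beta^2\,\tfrac12v^\top Hv.$$

The estimates would then be exactly $\hat H=H$ and $\hat G=HP$. By (5), the actual output satisfies

$$|y-y_0|\le n\|H\|\,\varepsilon\,(r|P|_c+2).$$

The estimates are linear in the samples. Measure polynomials by the sum of the moduli of their coefficients. Then each operation has a bounded norm:

- Interpolation has norm at most $C^r$, by Lemma 1.
- The quotient of $\varsigma^k$ by $(\varsigma-1)^r$ has coefficient sum $\binom kr\le2^k$. So the divisions by $\beta$ have norm at most $C^r$.
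- The change from $\varsigma$ to $s$ has norm at most $(2J)^r$.

Put $E=H^{-1}(\hat H-H)$ and $g=H^{-1}\hat G-P$, and let $|E|$ be the operator norm for $|\cdot|$. For an absolute constant $C_1$,

$$|E|+|g|_c\le\eta\,(1+|P|_c),\qquad \eta=(2n)^{C_1r}\kappa\varepsilon.$$

Choose $C$ so that $\eta\le6^{-r}/12$. The Newton equation $\hat H\hat P=\hat G$ reads $(I+E)\hat P=P+g$.

In a locked epoch, this equation has a unique solution, and $|\hat P|_c\le(1+2\eta)/(1-2\eta)\le2$. So the epoch is accepted.

In an accepted epoch,

$$|\hat P-P|_c\le|g|_c+2|E|\le2\eta\,(3+|\hat P-P|_c).$$

Hence $|\hat P-P|_c\le12\eta\le6^{-r}$. $\square$

### 3.3 Stability Analysis

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n,r\ge1$ and $h>0$, let $Q$ have the form (14), and assume that*

$$D/K\le\kappa^{-1}(2n)^{-Cr}.$$

*The controller (15) depends only on $n,r,K,h$ and satisfies $\|u\|\le K$. From every initial state, it achieves (13) with $T=C_{n,r}(R_0+h)$.*

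*Proof.* By (6), the hypotheses of Lemmas 2 and 4 hold when $C$ is large. After one accepted epoch, all later epochs are therefore locked and accepted. Their scales halve until they equal $h$.

Before the first acceptance, every maneuver returns to rest and no correction is applied. An epoch of scale $\lambda$ then starts at time $2(\lambda-h)$, in the state that would have been reached with $u=0$ and the same $d$. For $\lambda\ge R_0$, Taylor's formula gives

$$|P|_c\le3^r\Big(\frac{KR_0}{A\lambda}+\varepsilon\Big).$$

This is at most one once $\lambda\ge2\cdot3^rKR_0/A$. The first acceptance thus occurs at a scale at most $\max\{h,C_{n,r}R_0\}$. Summing the increasing and decreasing scales bounds $T$, and (7) gives (13). $\square$

## 4 Limit on the Disturbance Margin

If the state of (1) is measured, every $D<K$ is tolerable. An integral sliding mode [18] with a unit vector term of amplitude $K_1\in(D,K)$ cancels $d$, and the remaining amplitude $K-K_1$ steers the nominal chain. We now show that this fails when only the cost is measured.

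### 4.1 Closed-loop System

In this section, a *controller* is any collection of admissible records $(y,u)$ on bounded intervals $[0,t]$, with $\|u\|\le K$. A *solution* is a triple $(x,u,d)$ that satisfies (1) and all of whose initial records are admissible. We require only that a solution on a bounded interval can be continued to $[0,\infty)$ under any constant disturbance with $\|d\|\le D$.

This covers the controllers above. It also covers forward-complete time-varying, hybrid, delayed and Filippov output feedbacks, with unlimited memory and bandwidth.

### 4.2 Instability Analysis

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $r\ge2$, $Q(x)=\|x\|^2$ and*

$$D/K\ge e^{-cr}.$$

*For every controller and every initial state with $x(0)\ne0$, some solution has $\sup_t\|x(t)\|=\infty$. The controller may know both $Q$ and the initial state.*

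*Proof.* It suffices to show that every solution on $[0,t_0]$ with $x(t_0)\ne0$ has a continuation on which $\|x\|$ exceeds $2\|x(t_0)\|$. We can then repeat this step. The successive times tend to infinity because $x^{(r)}$ is bounded.

Shift and rescale so that $t_0=0$, $K=1$ and $\|x(0)\|=1$. Put $\delta=\min\{1,D/K\}$. Suppose, for a contradiction, that

$$\text{every continuation satisfies }\|x(t)\|\le2\text{ for all }t\ge0. \tag{16}$$

**Step 1: rotations are invisible.** Fix a continuation $x$ with $d=0$. Its Taylor polynomial at $t$, of degree less than $r$, is bounded on $[t,t+r]$ by $2+r^r/r!$. Lemma 1, applied in each direction, gives

$$\|x^{(j)}(t)\|\le C^r\qquad(t\ge0,\ 0\le j\le r). \tag{17}$$

Choose a two-dimensional subspace containing $x(0)$ and identify it with $\mathbb C$. Let $\zeta(t)$ be the projection of $x(t)$ onto it, with $\zeta(0)=1$. Let $\alpha\in W^{r,\infty}([0,t_1])$ be real, with $\alpha,\dots,\alpha^{(r-1)}$ vanishing at $0$. Define

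$$\tilde x=x+\Delta,\qquad \Delta=(e^{i\alpha}-1)\zeta.$$

The trajectories $x$ and $\tilde x$ have the same output. If $|\Delta^{(r)}|\le\delta$, then $\tilde x$ is also a continuation on $[0,t_1]$, with the same input and with $d=\Delta^{(r)}$.

**Step 2: for each $r\ge2$, (16) fails when $\delta$ is close to one.** Take $\alpha=t^r/(2\,r!)$. By (17), $\Delta^{(r)}=i/2+O(t)$, with a constant depending only on $r$. Choose $t_1=t_1(r)\le1$ so that $|\Delta^{(r)}-i/2|\le1/4$ on $[0,t_1]$. For $\delta\ge3/4$, $\tilde x$ is a continuation, and $|\Delta^{(r-1)}(t_1)|\ge t_1/4$.

One of $x$ and $\tilde x$, call it $\bar x$, therefore has $\|\bar x^{(r-1)}(t_1)\|\ge t_1/8$. Let $v$ be the unit vector in the direction of this derivative. Continue $\bar x$ with $d=\delta v$. Whatever the input,

$$v^\top\bar x(t_1+t)\ge\frac{t_1}8\frac{t^{r-1}}{(r-1)!}-(C^r+1)\sum_{j\le r-2}\frac{t^j}{j!}-(1-\delta)\frac{t^r}{r!}.$$

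Since $r\ge2$, we can fix $t=t(r)$ so that the first two terms sum to at least $4$. This contradicts (16) for all $\delta\ge\delta_r$, where $\delta_r<1$ depends only on $r$.

It remains to contradict (16) for $\delta\ge e^{-c_1r}$ and $r\ge r_0$, with absolute constants $c_1>0$ and $r_0$. We can then choose $c\le c_1$ so small that $e^{-cr}\ge\delta_r$ for $2\le r<r_0$.

**Step 3: localization.** Let $T_0=r/120$. Put $w(t)=\sin^r(\pi t/T_0)$ on $[0,T_0]$ and $f=w\zeta$, both extended by zero. Then $f\in W^{r,\infty}(\mathbb R)$, and $|w^{(j)}|\le(120\pi)^j$ for $j\le r$.

On $[0,T_0]$, $\zeta$ differs from its Taylor polynomial at $0$ by at most $T_0^r/r!\le44^{-r}$. That polynomial equals $1$ at $0$. By Lemma 1, its modulus is at least $16\cdot44^{-r}$ at one of the nodes $T_0(\frac14+\frac j{2r})$, $0\le j<r$. At these nodes $w\ge2^{-r/2}$, so $\|f\|_\infty\ge C^{-r}$.

Using (17) and $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$, we find an absolute constant $C_0\ge2$ such that

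$$|\zeta^{(j)}|\le C_0^r\ \ (j\le r),\qquad \|f^{(r)}\|_\infty+\|f^{(r)}\|_2\le C_0^r,\qquad \|f\|_2\ge2C_0^{-r}. \tag{18}$$

Fix $s=48C_0^3>120\pi$, and write $\partial=d/dt$. With the unitary Fourier transform, define

$$E^2=\int_{|\omega|\le s/2}|s+i\omega|^{2r}|\hat f(\omega)|^2\,d\omega.$$

The $L^2$ norm of $\hat f$ on $|\omega|>s/2$ is at most $(2C_0/s)^r\le C_0^{-r}$. Hence

$$E\ge(s/C_0)^r. \tag{19}$$

The transform of $(\partial+s)^rf-f^{(r)}$ is $\big((s+i\omega)^r-(i\omega)^r\big)\hat f$. By Cauchy–Schwarz, its $L^1$ norm on $|\omega|\le s/2$ is at most $2\sqrt s\,E$. Elsewhere its modulus is at most $rs(3|\omega|)^{r-1}|\hat f|$, whose integral there is at most $2\sqrt s\,(6C_0)^r\le2\sqrt s\,E$. Fourier inversion, (18) and (19) give

$$\|(\partial+s)^rf\|_\infty\le sE. \tag{20}$$

**Step 4: an amplified quantity.** Put $m=\lfloor r/2\rfloor-1$ and $W(p)=(p^2+1)^m$. For $p=s+i\omega$ with $|\omega|\le s/2$, we have $\operatorname{Re}p^{-2}\ge1/(3s^2)$. Since $r-3\le2m\le r-2$,

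$$|W(p)|\ge(2s)^{-3}\gamma^m|p|^r,\qquad \gamma=1+\frac1{3s^2}.$$

By Plancherel's theorem, $\|W(\partial+s)f\|_2\ge(2s)^{-3}\gamma^mE$. This function is continuous and supported in $[0,T_0]$. So there is $t_1\in(0,T_0]$ with

$$|W(\partial+s)f(t_1)|\ge(2s)^{-3}\gamma^mE/\sqrt r. \tag{21}$$

On $[0,t_1]$, choose the rotation

$$\alpha(t)=a\,w(t)e^{s(t-t_1)},\qquad a=\frac\delta{2sE}\le\delta\Big(\frac{C_0}s\Big)^r.$$

Then

$$\Delta=ia\,e^{s(t-t_1)}f+\mathcal N,\qquad \mathcal N=\sum_{k\ge2}\frac{(i\alpha)^k\zeta}{k!}.$$

For $j\le r$, Leibniz's rule gives $|\alpha^{(j)}|\le a(2s)^j$ and $|(\alpha^k\zeta)^{(j)}|\le a^k(3skC_0)^r$. Since $k\le2^k$ and $2^ra\le1$,

$$|\mathcal N^{(j)}|\le(3sC_0)^r(2^ra)^2\le\delta\,4^{-r}.$$

Together with (20), this gives $|\Delta^{(r)}|\le\delta/2+\delta4^{-r}\le\delta$. So $\tilde x$ is a continuation. The coefficients of $W$ sum to $2^m$, and (21) yields

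$$|W(\partial)\Delta(t_1)|\ge\frac{\delta\gamma^m}{(2s)^4\sqrt r}-1. \tag{22}$$

**Step 5: the two trajectories cannot both be contained.** Continue $\tilde x$ after $t_1$ with $d=0$. Extend $\Delta$ as the projection of $\tilde x-x$ for $t>t_1$, and by zero for $t<0$. By (16),

$$|\Delta|\le4,\qquad |\Delta^{(r)}|\le2\quad\text{on }\mathbb R.$$

Write $W(i\omega)=m_0(\omega)+m_1(\omega)(i\omega)^r$, where

$$m_0=\frac{(1-\omega^2)^m}{1+\omega^{2r}},\qquad m_1=(-i\omega)^rm_0.$$

Let $\varrho=\max\{1,|\omega|\}$. Since $|1-\omega^2|\le\varrho^2$ and $2m\le r-2$, both multipliers are bounded by $\varrho^{-2}$, and their derivatives by $Cr\varrho^{-2}$. Their $H^1$ norms are thus at most $Cr$. By Cauchy–Schwarz and Plancherel, their convolution kernels $k_0,k_1$ have $L^1$ norms at most $Cr$.

The identity $W(\partial)\Delta=k_0*\Delta+k_1*\Delta^{(r)}$ holds for compactly supported functions. It extends to our $\Delta$ by cutoff, since its intermediate derivatives are bounded as in (17). The left side is continuous, so

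$$|W(\partial)\Delta(t_1)|\le Cr.$$

Comparison with (22) gives $\delta\le Cr^{3/2}\gamma^{-m}$. As $\gamma>1$ is absolute, this fails for $\delta\ge e^{-c_1r}$ and large $r$, with $c_1=\frac14\log\gamma$. $\square$

For a class of costs, let $\delta^*$ be the supremum of the ratios $D/K$ with the following property: for each $R$, some controller keeps all solutions with $R_0\le R$ bounded, for every cost in the class. Theorems 1–3 give the following bounds.

**Corollary.** *Let $n,r\ge2$. For the maps (14) with condition number at most $\kappa$,*

$$\kappa^{-1}(2n)^{-Cr}\le\delta^*\le e^{-cr}.$$

*For the class of all maps satisfying Assumption 1,*

$$(Cnr^3)^{-nr}\le\delta^*\le e^{-cr}.$$

## 5 Conclusions

For a disturbed integrator chain, a sliding mode of any order can be enforced at an unknown optimizer from exact cost measurements, with a fixed input bound, provided $D/K$ is small enough. Under Assumption 1 and a known bound on the initial state, the margin and the reaching time can both be made independent of the cost. Conditioning then affects only how often the controller must act.

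Measuring only the cost does reduce the margin. For $n,r\ge2$, the input amplitude must exceed the disturbance by a factor exponential in $r$. The Newton-based design matches this growth, up to the constant in the exponent, for quadratic maps of fixed dimension and condition number.

The constants are conservative. The value of $c$ produced by the proof is very small, and the controllers establish what is possible and have not been tuned or simulated. Open problems include the exact exponent, the factor $\log r$ between the two exponents for general convex costs, a global version of Theorem 1, and measurement noise.
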